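\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\tn}[1]{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1 \vert\kern-0.25ex\vert\kern-0.25ex\vert}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{On the almost sure convergence of SPDHG with arbitrary sampling: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stochastic Primal-Dual Hybrid Gradient algorithm (SPDHG) solves nonsmooth convex problems while updating only a random part of the dual variable. Gutierrez, Delplancke and Ehrhardt showed that it converges weakly almost surely for every proper sampling. We give a short, self-contained proof of their theorem. Once the extrapolation is absorbed into the primal variable, the squared distance to any saddle point, in a fixed diagonal norm, is a supermartingale. The proof of this fact consists of expanding two squares, and the residual that appears in the expansion also identifies the limit. The step size condition is unchanged, and two hypotheses are no longer needed: separability of the spaces and weak sequential continuity of the proximity operators.
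\end{abstract}

\section{Introduction}\label{sec:intro}

Many variational models in imaging and machine learning lead to the problem
\begin{equation}\label{min}
    \min_{x\in X}\ \sum_{i=1}^n f_i(A_ix)+g(x),
\end{equation}
in which the $A_i:X\to Y_i$ are bounded linear maps between real Hilbert spaces and the convex functionals $f_i,g$ take values in $\mathbb{R}\cup\{\infty\}$. Put $Y=\prod_i Y_i$, $Ax=(A_ix)_i$ and $f^*(y)=\sum_i f_i^*(y_i)$, with $f_i^*$ the convex conjugate of $f_i$. Primal-dual methods approach \eqref{min} through the \emph{saddle point problem}
\begin{equation}\label{saddle}
    \min_{x\in X}\max_{y\in Y}\ L(x,y):=g(x)+\langle Ax,y\rangle-f^*(y).
\end{equation}

The Primal-Dual Hybrid Gradient algorithm (PDHG) \cite{chambollePock} evaluates all $n$ operators in each step. Its randomized version SPDHG, due to Chambolle et al.~\cite{spdhg}, evaluates a random subset of them. For general convex functionals, \cite{spdhg} gives almost sure convergence of a Bregman distance. Convergence of the iterates was obtained for serial sampling (one index per step) in finite dimensions by Alacaoglu et al.~\cite{alacaoglu}; see also \cite{gutierrez}. Gutierrez, Delplancke and Ehrhardt (\cite{source}, Theorem~1) treated arbitrary sampling in separable Hilbert spaces, assuming weakly sequentially continuous proximity operators. Later, Chambolle et al.~\cite{adaptive} allowed adaptive step sizes and dispensed with weak continuity, but for serial sampling only. These proofs share a Lyapunov functional that couples two consecutive iterates, and a functional of the same kind drives the recent doubly stochastic analysis in \cite{xiaoLiu}. For non-serial samplings it can be negative, and much of the proof in \cite{source} is spent on controlling it.

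In this paper we prove the theorem of \cite{source} with a squared norm in place of that functional. We use no earlier result about SPDHG, and we assume neither separability nor weak continuity.

The proof writes SPDHG as a prediction followed by a correction, a device which is not new. For PDHG it appears in Latafat et al.~\cite{latafat}. The closest randomized schemes are PURE-CD \cite{purecd} and RandProx \cite{randprox}, both analyzed in finite dimensions by means of diagonal norms. The iterates of the first are shown to converge for serial sampling, and those of the second under strong convexity. When all probabilities are equal and all dual step sizes are equal, recursion \eqref{predict}--\eqref{correct} below is an instance of RandProx, and the square of our norm is its Lyapunov function. Mishchenko and Richt\'arik \cite{decoupling} also related SPDHG, with $A_i=I$ and uniform serial sampling, to a method of this type. Our contribution is to observe that, with one weight per block, this form describes SPDHG exactly for every sampling, that the step size condition of \cite{source} is a second moment bound on the correction, and that the full theorem follows directly.

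\section{Stochastic Primal-Dual Hybrid Gradient}\label{sec:alg}

Let $\mathbb{S}^0,\mathbb{S}^1,\dots$ be independent copies of a random set $\mathbb{S}\subset\{1,\dots,n\}$. The sampling is called \emph{proper} if $p_i:=\mathbb{P}(i\in\mathbb{S})>0$ for all $i$. Given step sizes $\tau,\sigma_i>0$, define on $Y$ the operators
\[
    Q=\mathrm{diag}(p_1^{-1},\dots,p_n^{-1}),\qquad S=\mathrm{diag}(\sigma_1,\dots,\sigma_n),
\]
and let $P_{\mathcal S}$ be the projection that sets the coordinates outside $\mathcal S$ to zero. These operators commute. With $\prox_h(b):=\arg\min_a\{h(a)+\frac12\|a-b\|^2\}$, SPDHG is Algorithm~\ref{alg}. The version in \cite{source} stores $A^*y^k$ and $A^*\bar y^k$ and produces the same iterates.

\begin{algorithm}[ht]
\caption{SPDHG}\label{alg}
\begin{algorithmic}
\State Input: $x^0\in X$ and $\bar y^0=y^0\in Y$.
\For{$k\geq0$}
\State $x^{k+1}=\prox_{\tau g}(x^k-\tau A^*\bar y^k)$
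\State $y_i^{k+1}=\begin{cases}\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1})& \text{if } i\in\mathbb{S}^k\\ y_i^k& \text{if } i\notin\mathbb{S}^k\end{cases}$
\State $\bar y^{k+1}=y^{k+1}+\theta Q(y^{k+1}-y^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

We write $\E_k$ for the expectation conditional on $\mathbb{S}^0,\dots,\mathbb{S}^{k-1}$. These sets determine $y^k$, $\bar y^k$ and $x^{k+1}$. In particular each iterate takes finitely many values, so no question of measurability or integrability arises.

\section{Convergence of SPDHG}\label{sec:main}

\begin{assumption}\label{assu}
The data of \eqref{saddle} are such that:
\begin{enumerate}
    \item $X$ and $Y_1,\dots,Y_n$ are real Hilbert spaces.
    \item $L$ has a saddle point.
    \item $g$ and $f_1,\dots,f_n$ are proper, convex and lower-semicontinuous.
\end{enumerate}
\end{assumption}

Then $f^*$ is also proper, convex and lower-semicontinuous. For $w=(x,y)$ in $W:=\dom g\times\dom f^*$ and $w'=(x',y')$ in $X\times Y$, define the \emph{gap}
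\[
    G(w',w):=L(x',y)-L(x,y')\in\mathbb{R}\cup\{\infty\}.
\]
It is finite exactly when $w'\in W$, and it is antisymmetric on $W\times W$. A \emph{saddle point}, or solution of \eqref{saddle}, is a point $\hat w=(\hat x,\hat y)$ with
\begin{equation}\label{gap}
    G(\hat w,w)\leq0\quad\text{for all }w\in W,
\end{equation}
or equivalently with $-A^*\hat y\in\partial g(\hat x)$ and $A\hat x\in\partial f^*(\hat y)$. Such a point lies in $W$ and satisfies $G(\cdot,\hat w)\geq0$.

Following \cite{source}, set $C_{\mathcal S}:=\tau^{1/2}P_{\mathcal S}S^{1/2}A$ and define the step size operator
\[
    D:=Q\,\E(C_{\mathbb S}C_{\mathbb S}^*)\,Q.
\]

\begin{theorem}[\textbf{Convergence of SPDHG}]\label{main}
Suppose that Assumption~\ref{assu} holds, the sampling is proper, $\theta=1$ and $\|D\|<1$. Then almost surely (a.s.) the iterates $(x^k,y^k)$ of Algorithm~\ref{alg} converge weakly to a saddle point.
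\end{theorem}

This is (\cite{source}, Theorem~1) with two hypotheses removed. As there, the limit may depend on the outcome. The proof relies on the following textbook facts \cite{bauschkeCombettes,williams}. Nonnegative supermartingales converge a.s.\ to a finite limit. Bounded sequences in a Hilbert space have weakly convergent subsequences, whose limits we call \emph{weak cluster points}. A proper, convex, lower-semicontinuous $h$ is weakly lower-semicontinuous, and for $\gamma>0$ the point $a=\prox_{\gamma h}(b)$ satisfies
\begin{equation}\label{prox}
    h(a)-h(c)\leq\gamma^{-1}\langle b-a,\,a-c\rangle\quad\text{for all }c\in\dom h.
\end{equation}

\subsection{Step size condition}

Write $\|a\|_T^2=\langle Ta,a\rangle$. The operator $D$ enters the argument only through the next lemma.

\begin{lemma}\label{moments}
Every $d\in Y$ satisfies $\E(QP_{\mathbb S}d)=d$ and $\tau\,\E\|A^*QP_{\mathbb S}d\|^2\leq\|D\|\,\|d\|_{S^{-1}}^2$.
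\end{lemma}

\begin{proof}
The first claim holds because $\E P_{\mathbb S}=Q^{-1}$. For $z=S^{-1/2}d$ we have $\tau^{1/2}A^*QP_{\mathbb S}d=C_{\mathbb S}^*Qz$, and $\E\|C_{\mathbb S}^*Qz\|^2=\langle Dz,z\rangle\leq\|D\|\|z\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Absorb the extrapolation into the primal variable by setting
\[
    u^k:=x^k-\tau A^*(\bar y^k-y^k).
\]
Since $\theta=1$, a step of Algorithm~\ref{alg} then consists of a \emph{prediction}, which does not involve $\mathbb{S}^k$,
\begin{equation}\label{predict}
    x^{k+1}=\prox_{\tau g}(u^k-\tau A^*y^k),\qquad
    \tilde y_i^k:=\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1})\quad\text{for all }i,
\end{equation}
and a random \emph{correction} along $d^k:=\tilde y^k-y^k$,
\begin{equation}\label{correct}
    u^{k+1}=x^{k+1}-\tau A^*QP_{\mathbb{S}^k}d^k,\qquad
    y^{k+1}=y^k+P_{\mathbb{S}^k}d^k.
\end{equation}
As in \cite{spdhg}, the full update $\tilde y^k$ serves only the analysis. With $e^k:=u^k-x^{k+1}$, define the state, the predicted point and the residual by
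\[
    v^k:=(u^k,y^k),\qquad \tilde w^k:=(x^{k+1},\tilde y^k),\qquad
    r^k:=(\tau^{-1}e^k+A^*d^k,\,-S^{-1}d^k).
\]
All three are determined by $\mathbb{S}^0,\dots,\mathbb{S}^{k-1}$. We measure distances in the Hilbert norm
\[
    \tn{(x,y)}^2:=\|x\|_{\tau^{-1}}^2+\|y\|_{QS^{-1}}^2 .
\]
It is equivalent to the product norm, so it has the same bounded sets and weak limits. Brackets on $X\times Y$ still denote the unweighted inner product.

The theorem is deduced from two propositions. The first describes a single step, in the manner of the hybrid proximal extragradient method \cite{solodovSvaiter}.

\begin{proposition}\label{step}
Under the hypotheses of Theorem~\ref{main}, let $\varepsilon^k:=\|e^k\|_{\tau^{-1}}^2+(1-\|D\|)\|d^k\|_{S^{-1}}^2$. For all $k\geq0$ and $w\in W$:
\begin{enumerate}[(i)]
    \item $G(\tilde w^k,w)\leq\langle r^k,\tilde w^k-w\rangle$.
    \item $\E_k\tn{v^{k+1}-w}^2\leq\tn{v^k-w}^2-2\langle r^k,\tilde w^k-w\rangle-\varepsilon^k$.
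\end{enumerate}
\end{proposition}

The second is Opial's argument \cite{opial} in the stochastic form of Combettes and Pesquet (\cite{combettesPesquet}, Proposition~2.3), with finite range taking the place of separability.

\begin{proposition}\label{fejer}
Let $Z$ be a nonempty subset of a real Hilbert space $H$, and let $v^0,v^1,\dots$ be random points of $H$, each taking finitely many values. Suppose that $(\|v^k-w\|^2)_{k\in\mathbb N}$ is a supermartingale for every $w\in Z$. Then a.s.\ the sequence $(v^k)_{k\in\mathbb N}$ is bounded and has at most one weak cluster point in $Z$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $Z$ be the set of saddle points. For $\hat w\in Z$ we have $G(\tilde w^k,\hat w)\geq0$, so Proposition~\ref{step} gives
\begin{equation}\label{descent}
    \E_k\tn{v^{k+1}-\hat w}^2\leq\tn{v^k-\hat w}^2-\varepsilon^k .
\end{equation}
Since $\varepsilon^k\geq0$, Proposition~\ref{fejer} applies in $(X\times Y,\tn{\cdot})$. Taking expectations in \eqref{descent} and summing also gives $\E\sum_k\varepsilon^k\leq\tn{v^0-\hat w}^2$, hence $\varepsilon^k\to0$ a.s.

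Fix an outcome for which $\varepsilon^k\to0$ and the conclusion of Proposition~\ref{fejer} holds. As $\|D\|<1$, both $e^k$ and $d^k$ tend to zero in norm, and so do $r^k$ and $\tilde w^k-v^k=(-e^k,d^k)$. In particular $(\tilde w^k)$ is bounded. If $v^{\ell_k}\rightharpoonup w^*$, then $\tilde w^{\ell_k}\rightharpoonup w^*$. For each $w\in W$ the functional $G(\cdot,w)$ is convex and lower-semicontinuous, so by Proposition~\ref{step}(i),
\[
    G(w^*,w)\leq\liminf_{k\to\infty}G(\tilde w^{\ell_k},w)\leq\lim_{k\to\infty}\langle r^{\ell_k},\tilde w^{\ell_k}-w\rangle=0 .
\]
Thus $w^*\in Z$ by \eqref{gap}. The bounded sequence $v^k=(u^k,y^k)$ therefore has exactly one weak cluster point, and it converges weakly to this saddle point. Since $x^{k+1}=u^k-e^k$, so does $(x^k,y^k)$.
\end{proof}

\subsection{Proof of Propositions \ref{step} \& \ref{fejer}}

\begin{proof}[Proof of Proposition~\ref{step}(i)]
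Let $w=(x,y)$. Applying \eqref{prox} to \eqref{predict} gives the first two lines below, and the third is an identity:
\begin{align*}
    g(x^{k+1})-g(x)&\leq\langle\tau^{-1}e^k-A^*y^k,\,x^{k+1}-x\rangle,\\
    f^*(\tilde y^k)-f^*(y)&\leq\langle Ax^{k+1}-S^{-1}d^k,\,\tilde y^k-y\rangle,\\
    \langle Ax^{k+1},y\rangle-\langle Ax,\tilde y^k\rangle&=\langle A^*\tilde y^k,\,x^{k+1}-x\rangle-\langle Ax^{k+1},\,\tilde y^k-y\rangle .
\end{align*}
The left sides add up to $G(\tilde w^k,w)$ and the right sides to $\langle r^k,\tilde w^k-w\rangle$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{step}(ii)]
Expand the primal square using \eqref{correct}. Lemma~\ref{moments} applies under $\E_k$ with $d=d^k$, because $\mathbb{S}^k$ is independent of the earlier sets. Together with $u^k-x=(x^{k+1}-x)+e^k$, it gives
\begin{align*}
    \E_k\|u^{k+1}-x\|_{\tau^{-1}}^2
    &\leq\|x^{k+1}-x\|_{\tau^{-1}}^2-2\langle A^*d^k,x^{k+1}-x\rangle+\|D\|\|d^k\|_{S^{-1}}^2\\
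    &=\|u^k-x\|_{\tau^{-1}}^2-2\langle\tau^{-1}e^k+A^*d^k,x^{k+1}-x\rangle-\|e^k\|_{\tau^{-1}}^2+\|D\|\|d^k\|_{S^{-1}}^2 .
\end{align*}
For the dual square, the coordinate $y_i^k$ is replaced by $\tilde y_i^k$ with probability $p_i$ and is otherwise kept. Together with $y^k-y=(\tilde y^k-y)-d^k$, this gives
\begin{align*}
    \E_k\|y^{k+1}-y\|_{QS^{-1}}^2
    &=\|y^k-y\|_{QS^{-1}}^2+\|\tilde y^k-y\|_{S^{-1}}^2-\|y^k-y\|_{S^{-1}}^2\\
    &=\|y^k-y\|_{QS^{-1}}^2+2\langle S^{-1}d^k,\tilde y^k-y\rangle-\|d^k\|_{S^{-1}}^2 .
\end{align*}
The sum of the two displays is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{fejer}]
Let $H_0$ be the closed span of one point of $Z$ and the countably many possible values of the $v^k$. This deterministic subspace is separable and contains every weak cluster point. Choose a countable dense subset $Z_0$ of $Z\cap H_0$. By supermartingale convergence, a.s.\ $\|v^k-w\|$ converges for all $w\in Z_0$ at once. Fix such an outcome. Then $(v^k)$ is bounded and, since the maps $w\mapsto\|v^k-w\|$ are $1$-Lipschitz, $\|v^k-w\|$ converges for all $w\in Z\cap H_0$. If $a,b\in Z$ are weak cluster points, it follows that
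\[
    2\langle v^k,a-b\rangle=\|v^k-b\|^2-\|v^k-a\|^2+\|a\|^2-\|b\|^2
\]
converges. Taking the limit along the two subsequences yields $\langle a,a-b\rangle=\langle b,a-b\rangle$, so $a=b$.
\end{proof}

\section{Conclusions and Discussion}

We have proved the almost sure weak convergence of SPDHG for every proper sampling and in every real Hilbert space. For comparison, the proof in \cite{source} quotes a descent inequality and a coercivity estimate in expectation from \cite{alacaoglu,spdhg} (Lemmas~2 and~3 there). It then establishes a pathwise lower bound (Lemma~4), applies the Robbins--Siegmund theorem with a summable error, and studies one fixed point operator for each subset of indices (Proposition~2). Here Lemma~\ref{moments} and Proposition~\ref{step} replace all of these steps, including the quoted ones. The Opial argument is common to both proofs.

The saving comes from the choice of Lyapunov functional. With $\delta^k=y^k-y^{k-1}$, the one in \cite{source} is
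\begin{align*}
    \Delta^k_{\hat w}&=\|x^k-\hat x\|_{\tau^{-1}}^2-2\langle QA(x^k-\hat x),\delta^k\rangle+\|\delta^k\|_{QS^{-1}}^2+\|y^k-\hat y\|_{QS^{-1}}^2\\
    &=\tn{v^k-\hat w}^2+\big(\|\delta^k\|_{QS^{-1}}^2-\tau\|A^*Q\delta^k\|^2\big).
\end{align*}
If $\|D\|<1$, the last bracket is nonnegative for serial sampling, but in general only its conditional mean is. For example, let $n=2$, $X=Y_i=\mathbb R$, $g=f_i=0$, $\tau=\sigma_i=1$ and $A_i=a$ with $a^2=3/10$, and let $\mathbb S$ be uniform on the four subsets of $\{1,2\}$. Then $\|D\|=3a^2<1$. Starting from $x^0=-2a$ and $y^0=(1,1)$, the draw $\mathbb{S}^0=\{1,2\}$ gives $v^1=0$, and $\Delta^1_{\hat w}=4-16a^2<0$ at the saddle point $\hat w=0$. So the positivity used in the serial proofs \cite{alacaoglu,adaptive} fails for general samplings. Inequality \eqref{descent} averages the bracket in the step that creates it, and the bracket never becomes part of the Lyapunov functional.

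Finally, removing weak continuity widens the scope of the theorem. If $f_i$ is the norm of $\ell^2$, then $\prox_{\sigma_if_i^*}$ is the projection onto the unit ball. For an orthonormal sequence $(b_k)$ we have $b_1+b_k\rightharpoonup b_1$, while the projections converge weakly to $b_1/\sqrt2$. This functional is therefore excluded by the hypotheses of \cite{source}, and it is covered by Theorem~\ref{main}.

\end{document}
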